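# Nearly Efficient Generalized S-Estimators and Their Smallest Maximum Bias

Claude

*Autonomous unpublished manuscript*

A generalized S-estimator (GS-estimator) of regression minimizes an M-scale of the pairwise differences of the residuals. The standard versions with 50% breakdown point have Gaussian efficiencies of 67.1% and 68.4%. We show that GS-estimators with this breakdown point can exceed any given Gaussian efficiency below 100%, and we find the exact asymptotic price in bias. Suppose that the errors are normal, the carriers are spherical with continuous unimodal projections and finite third moments, and the contamination fraction $0<\varepsilon<1/2$ is fixed. As $\eta\to0$, the smallest maximum bias of a 50% breakdown GS-estimator with efficiency at least $1-\eta$ is asymptotic to an explicit constant times $\log^3(1/\eta)$. One family of step functions, obtained from Gaussian quadrature, attains this constant for every $\varepsilon$. A loss function with only two jumps already gives an efficiency of 98.9%.

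KEY WORDS: Breakdown point; Efficiency; Gaussian quadrature; Maxbias curve; Regression analysis; Robustness.

## 1. INTRODUCTION

A regression fit that minimizes a robust scale of the residuals can tolerate almost half of the data being outliers, but it tends to be imprecise when there are none. For the S-estimators of Rousseeuw and Yohai (1984) this cannot be avoided: Hössjer (1992) proved that a 50% breakdown point limits their Gaussian efficiency to about 33%. MM-estimators (Yohai 1987) and $\tau$-estimators (Yohai and Zamar 1988) get around this limit by means of a second loss function. Gervini and Yohai (2002) reach full efficiency by adaptive reweighting.

Croux, Rousseeuw, and Hössjer (1994), referred to below as CRH, kept a single loss function and applied it to the differences of the residuals. They derived the breakdown point, maxbias curve, and influence function of the resulting GS-estimators. At a 50% breakdown point they obtained efficiencies of 67.1% for the least quartile difference (LQD) estimator and 68.4% for the biweight. The asymptotic theory is due to Hössjer, Croux, and Rousseeuw (1994). The bias of such estimators was studied further by Berrendero and Romo (1998) and Berrendero (2002), and Roelant, Van Aelst, and Croux (2009) treated multivariate responses. The related least trimmed differences estimator has efficiency 66% (Stromberg, Hössjer, and Hawkins 2000). These figures suggest that GS-estimators with one response have a ceiling of their own, somewhere near 70%.

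In this article we show that there is no ceiling below 100%. We then determine how much bias a high efficiency must cost. For normal errors, spherical carriers as in Section 3, and fixed $0<\varepsilon<1/2$, our main result (Theorem 4) states that

$$
\inf B_\varepsilon\;\sim\;\frac{\ell(\varepsilon)\,q(\varepsilon)}{\pi}\left(\frac{\log(1/\eta)}{\log(2+\sqrt3)}\right)^{3}\qquad(\eta\to0). \tag{1}
$$

Here $B_\varepsilon$ is the maximum bias, and the infimum is over all GS-estimators with 50% breakdown point and efficiency at least $1-\eta$. The constants $q$ and $\ell$ are given in (9) and (10). Minimization of bias under an efficiency constraint has been considered for M-estimators, for instance by Yohai and Zamar (1997), but we know of no earlier solution for GS-estimators. The lower bound in (1) applies to the GS class only, and we do not claim a smaller maxbias than that of MM-estimators.

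The difference from S-estimators has a simple cause. The influence function of a GS-estimator involves the derivative of the loss function only after convolution with the error density. Jumps at $\pm\delta$ therefore almost cancel when $\delta$ is small, although they count fully toward the breakdown point. A small $\delta$ makes the bias large, however, and the main task is to find out how large $\delta$ may be.

For this we use Mehler's formula, Christoffel functions, and Gaussian quadrature. These tools are classical. Related uses of Hermite expansions and quadrature, for Gaussian kernels and mixtures, appear in Karvonen and Särkkä (2019), Karvonen, Oates, and Girolami (2021), and Ma, Wu, and Yang (2024).

## 2. CONSTRUCTION AND FINITE-SAMPLE ROBUSTNESS

Consider the model $y_i=\beta^t\mathbf u_i+\alpha+\text{error}_i$, $i=1,\dots,n$, with carriers $\mathbf u_i\in\mathbb R^{p-1}$, $p\ge2$, and $n>5p$. Write $r_i$ for the residuals. The GS-estimator of the slope minimizes

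$$
s_n(\beta)=\sup\Big\{s>0;\ \binom n2^{-1}\sum_{i<j}\rho\Big(\frac{r_i-r_j}{s}\Big)\ge k_{n,p}\Big\}, \tag{2}
$$

where $k_{n,p}\to k\in(0,1)$. We put $\kappa=1-k$. The loss functions are those of CRH, normalized to have supremum 1:

**(R)** $\rho$ is even, nondecreasing on $[0,\infty)$, continuous at 0 with $\rho(0)=0$, differentiable outside a finite set, and equal to 1 for all large arguments.

We will use the following result (CRH, theorem 3). Let $n_*=[(n+p+1)/2]$ and

$$
k_{n,p}=\Big(\binom n2-\binom{n_*}2+1\Big)\Big/\binom n2, \tag{3}
$$

so that $k=3/4$. Suppose that the differences of the carriers are in general position, meaning that each hyperplane through the origin contains fewer than $\binom p2$ of the $\mathbf u_i-\mathbf u_j$, $i<j$. Then for every $\rho$ satisfying (R) the GS-estimator exists and has breakdown point $([(n-p)/2]+1)/n$. No regression equivariant estimator has a higher one.

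Apart from its values at the jumps, $\rho$ is given by $\rho(x)=\mu((0,|x|])$ for a probability measure $\mu$ on $(0,\infty)$. Rescaling the argument of $\rho$ does not change the estimator, and we fix this scale as follows. Let $Y_1,Y_2$ be independent standard normal variables, and put $D=Y_1-Y_2$, $s_0=3^{1/4}$, and

$$
w(x)=2\Phi(s_0x/\sqrt2)-1 .
$$

Thus $w(x)=P(|D|\le s_0x)$ for $x\ge0$. Unless stated otherwise, we assume that

$$
\int w\,d\mu=\kappa . \tag{4}
$$

This says that the population value of (2) at standard normal errors is $s_0$.

We now define the loss functions that will turn out to be optimal. Let $h_0,h_1,\dots$ be the orthonormal Hermite functions, so that $h_j$ is a polynomial of degree $j$ times $e^{-x^2/2}$. Put

$$
\chi_i(x)=2^{1/4}h_{2i+1}(x/\sqrt2),\qquad K_m(x,x')=\sum_{i=0}^m\chi_i(x)\chi_i(x').
$$

The $\chi_i$ are orthonormal on $(0,\infty)$. Take $m\ge1$, $R=\sqrt{8m}$, and $0<\delta\le R^{-2}$. Let $x_0=\delta$, and let $x_1<\dots<x_m$ be the positive zeros of $K_m(\delta,\cdot)$. With $\Delta_x$ the unit mass at $x$, define

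$$
\mu_{m,\delta}=\sum_{l=0}^m\frac{x_l}{K_m(x_l,x_l)}\,\Delta_{x_l}. \tag{5}
$$

This is a quadrature rule for the measure $x\,dx$, which corresponds to least squares. Let $\delta_m$ be the smallest $\delta$ for which (5), divided by its total mass, satisfies (4). We denote the resulting probability measure by $\mu_m$ and put $\rho_m(x)=\mu_m((0,|x|])$.

**Theorem 1.** Fix $0<k<1$. The step function $\rho_m$ is well defined for all large $m$ and satisfies (R). As $m\to\infty$,

$$
\delta_m\sim\frac{24\pi\kappa}{kR^5},\qquad \mu_m(\{\delta_m\})\to k,\qquad \rho_m(R\xi)\to k+\kappa\min(\xi^2,1)\quad(\xi\ne0). \tag{6}
$$

If $k_{n,p}$ is given by (3) and the differences of the carriers are in general position, then the GS-estimator based on $\rho_m$ has the maximal breakdown point.

(The proofs are collected in the Appendix.) For $k=3/4$, the function $\rho_m$ thus makes three quarters of its rise in one jump near the origin and then follows a truncated parabola.

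## 3. MAXBIAS CURVES

Let the errors be standard normal and independent of the carriers, and assume the following:

**(G)** The distribution of $\mathbf u$ is spherical, $E\|\mathbf u\|^3<\infty$, and $\beta^t\mathbf u$ has a continuous unimodal distribution for each $\beta\ne0$.

The moment condition is needed only for the asymptotic normality in Section 4. By equivariance we take the true parameter to be zero. If $P_0$ is the resulting distribution of $(\mathbf u,y)$, then the maxbias $B_\varepsilon(\rho)$ is the supremum of the norm of the GS-functional over all distributions $(1-\varepsilon)P_0+\varepsilon P^*$.

Theorem 4 of CRH can be written as follows. The maxbias is finite for $\varepsilon<\varepsilon^*=\min(\sqrt\kappa,1-\sqrt\kappa)$ and infinite beyond $\varepsilon^*$. In particular, $\varepsilon^*=1/2$ exactly when $k=3/4$. Let $X$ have distribution $\mu$, let $U_1,U_2$ be distributed as one coordinate of $\mathbf u$, and take $X,U_1,U_2,Y_1,Y_2$ independent. For $0<\varepsilon<\varepsilon^*$, define $s_1$ by

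$$
P(|D|\le s_1X)=\frac{\kappa}{(1-\varepsilon)^2}. \tag{7}
$$

Then $B_\varepsilon(\rho)$ is the solution $B$ of

$$
(1-\varepsilon)^2P\big(|D-B(U_1-U_2)|\le s_1X\big)+2\varepsilon(1-\varepsilon)P\big(|Y_1-BU_1|\le s_1X\big)=\kappa-\varepsilon^2, \tag{8}
$$

whose left side decreases in $B$.

Each of these equations contributes one constant to our results. Define $q=q(\varepsilon)$ by

$$
P(|D|\le q)=\frac\kappa k\Big(\frac1{(1-\varepsilon)^2}-1\Big), \tag{9}
$$

and define $\ell=\ell(\varepsilon)$ by $\Lambda(\ell)=1-\varepsilon^2/\kappa$, where

$$
\Lambda(t)=(1-\varepsilon)^2E\big(1-t^2(U_1-U_2)^2\big)_++2\varepsilon(1-\varepsilon)E\big(1-t^2U_1^2\big)_+ . \tag{10}
$$

The right side of (9) lies in $(0,1)$, and $\Lambda$ decreases continuously and strictly from $1-\varepsilon^2$ to 0. Hence $q$ and $\ell$ are unique, positive, and finite. Put

$$
C_k(\varepsilon)=\frac{k\,\ell(\varepsilon)\,q(\varepsilon)}{3\pi\kappa}.
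$$

**Theorem 2.** Under (G) and normal errors, for fixed $0<k<1$ and $0<\varepsilon<\varepsilon^*$,

$$
B_\varepsilon(\rho_m)\sim C_k(\varepsilon)\,(4m)^3\qquad(m\to\infty).
$$

Small amounts of contamination are described by the modified gross-error sensitivity $\gamma^{**}=\lim_{\varepsilon\downarrow0}B_\varepsilon/\sqrt\varepsilon$. For standard normal carriers, the expression given by CRH (sec. 3, remark 2) becomes

$$
\gamma^{**}(\rho)^2=\frac{4\int w(\sqrt2x)\,d\mu(x)}{\int xw'(x)\,d\mu(x)}. \tag{11}
$$

## 4. EFFICIENCY AND OPTIMALITY

For the moment we allow more general errors:

**(F)** The error density $f$ is unimodal and has a bounded second derivative.

Let $s$ be the population value of (2) at the true slope, let $Y$ have density $f$, and put

$$
\bar\psi(y)=\int\{f(y-sx)-f(y+sx)\}\,d\mu(x). \tag{12}
$$

Assume (R), (G), (F), and $E\bar\psi'(Y)\ne0$. Then the GS-estimator is asymptotically linear, with influence function $\bar\psi(y)(E\mathbf u\mathbf u^t)^{-1}\mathbf u/E\bar\psi'(Y)$ (Hössjer et al. 1994; CRH, theorem 5). Its asymptotic covariance matrix is $(E\mathbf u\mathbf u^t)^{-1}$ times

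$$
v(\rho,k,f)=E\bar\psi(Y)^2\big/\big(E\bar\psi'(Y)\big)^2 .
$$

At standard normal errors, integration by parts gives the efficiency

$$
\operatorname{eff}(\rho)=\big(EY\bar\psi(Y)\big)^2\big/E\bar\psi(Y)^2 . \tag{13}
$$

**Theorem 3.** For each fixed $0<k<1$,

$$
1-\operatorname{eff}(\rho_m)=O\big(m^5(2-\sqrt3)^{4m}\big).
$$

A fixed $\rho$ cannot be fully efficient, because $\bar\psi$ is bounded. This restriction disappears when $\rho$ may depend on the sample size.

**Corollary.** Let the errors be normal, let the carriers have a density satisfying (G), and use (3). There is a sequence $m_n\to\infty$ for which the GS-estimator based on $\rho_{m_n}$ differs from the least squares slope by $o_P(n^{-1/2})$. For every $n>5p$, it almost surely has the maximal breakdown point.

Our main result says that no other choice of $\rho$ improves on Theorems 2 and 3, even in the leading constant.

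**Theorem 4.** Assume (G) and normal errors, and fix $0<k<1$. Let $\mathcal R_\eta$ be the set of all $\rho$ that satisfy (R) and $\operatorname{eff}(\rho)\ge1-\eta$, and put

$$
N=\frac{\log(1/\eta)}{\log(2+\sqrt3)}.
$$

Then for every fixed $0<\varepsilon<\varepsilon^*$,

$$
\inf_{\rho\in\mathcal R_\eta}B_\varepsilon(\rho)\sim C_k(\varepsilon)\,N^3\qquad(\eta\to0). \tag{14}
$$

If the carriers are standard normal, then also

$$
\inf_{\rho\in\mathcal R_\eta}\gamma^{**}(\rho)\sim(2\sqrt3\,N)^{1/2}. \tag{15}
$$

For small $\eta$, the function $\rho_m$ with $m=\lceil N/4+\sqrt N\rceil$ belongs to $\mathcal R_\eta$, and it attains both (14) and (15) asymptotically.

Taking $k=3/4$ gives (1). Note that the optimal family depends neither on $\varepsilon$ nor on the distribution of the carriers.

*Remark.* The proof explains the third power. Put $R=\sqrt{2N}$. High efficiency forces $\rho$ to follow a parabola up to $R$, so the curvature of that parabola is at most of order $R^{-2}$. A Christoffel function bound then shows that the remaining rise of $\rho$ takes place at an average distance $O(R^{-2}R^{-3})$ from the origin. The maxbias is governed by the ratio of the two lengths, which is at least of order $R^6=8N^3$.

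At other error distributions, too, a 50% breakdown point does not reduce the supremum of the efficiencies available in the GS class.

**Theorem 5.** Let $\rho$ satisfy (R) and let $0<k_0<1$. There are functions $\rho^{(t)}$, $t>0$, satisfying (R) such that

$$
\lim_{t\downarrow0}v(\rho^{(t)},3/4,f)=v(\rho,k_0,f)
$$

for every $f$ satisfying (F) at which the pair $(\rho,k_0)$ has $E\bar\psi'(Y)\ne0$.

## 5. COMPUTATION AND EXAMPLES

Suppose that $\rho(x)=\sum_{l=0}^mp_lI(|x|\ge x_l)$. Then (2) is a weighted quantile of the numbers $|r_i-r_j|/x_l$, with weights $p_l$. It can be found by the selection method of Johnson and Mizoguchi (1978), which Croux and Rousseeuw (1992) used for the scale estimator underlying the LQD.

Indeed, after sorting the residuals, these numbers form $(m+1)(n-1)$ monotone rows, and a trial value can be located in all rows in $O((m+1)n)$ steps. As trial value we take the median of the row medians of the remaining candidates, weighted by the number of candidates in each row. Each round then removes at least a quarter of the candidates. For fixed $m$, one evaluation of the objective function therefore takes $O(n\log n)$ operations, the same order as for the LQD.

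The efficiency of a step function has a closed form. Put $t_l=s_0x_l/\sqrt2$, so that (4) reads $\sum_lp_l(2\Phi(t_l)-1)=\kappa$. Let $\psi_t(y)=\phi(y-\sqrt2t)-\phi(y+\sqrt2t)$. For standard normal $Y$, Gaussian integration gives

$$
EY\psi_t(Y)=\frac{te^{-t^2/2}}{\sqrt{2\pi}},\qquad E\psi_s(Y)\psi_t(Y)=\frac{2}{\pi\sqrt3}\,e^{-2(s^2+t^2)/3}\sinh\frac{2st}3, \tag{16}
$$

and hence

$$
\operatorname{eff}(\rho)=\frac{\sqrt3}{4}\;\frac{\big(\sum_lp_lt_le^{-t_l^2/2}\big)^2}{\sum_{l,l'}p_lp_{l'}\,e^{-2(t_l^2+t_{l'}^2)/3}\sinh(2t_lt_{l'}/3)} . \tag{17}
$$

Table 1 evaluates (17) for $k=3/4$ and, up to scale, $\rho(x)=\frac34I(|x|\ge1)+\frac14I(|x|\ge c)$. Two jumps are enough for the efficiencies that are usually requested.

*Table 1. Gaussian Efficiency of Two-Step GS-Estimators With 50% Breakdown Point*

| $c$ | $t_0$ | $t_1$ | Efficiency (%) |
|---|---|---|---|
| 1 (LQD) | .3186 | .319 | 67.1 |
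| 10 | .1113 | 1.113 | 80.6 |
| 20 | .0693 | 1.386 | 89.5 |
| 35 | .0457 | 1.601 | 95.6 |
| 60 | .0300 | 1.800 | 98.9 |

## 6. OUTLOOK

CRH (sec. 6) also proposed generalized R-estimators, which minimize a weighted sum of the ordered $|r_i-r_j|$. To obtain a 50% breakdown point they let the scores vanish above the first quartile, and they conjectured that the efficiency then cannot be much higher than that of the LQD. For nonnegative scores, the influence function in their equation (28) is again based on a function of the form (12). At normal errors it has $s=s_0$ and a finite measure $\mu$ carried by $\{x>0;\ w(x)\le1/4\}$. In this setting the conjecture holds in the strongest form.

**Theorem 6.** Among all nonzero finite measures $\mu$ on $\{x>0;\ w(x)\le1/4\}$, the ratio (13), computed with $s=s_0$, is maximal exactly for the point masses at the right endpoint. The maximum is the efficiency of the LQD.

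So the two classes that contain the LQD behave quite differently. The efficiency stops at 67.1% for these generalized R-estimators, whereas it approaches 100% for GS-estimators.

Theorem 4 is asymptotic in $\eta$, and it does not identify the best $\rho$ at a given efficiency such as 95%. A solution of that problem would allow a precise comparison with the maxbias of MM-estimators and constrained M-estimators studied by Berrendero, Mendes, and Tyler (2007). It would also be interesting to find the analog of (14) for nonnormal errors and for multivariate responses.

## APPENDIX: PROOFS

Throughout, $\theta=2-\sqrt3$. The letters $c$ and $C$ denote positive constants, and $O(R^{-\infty})$ means $O(R^{-J})$ for every $J$. Sums over $j$ run over the odd positive integers unless indicated otherwise.

We use the following standard properties of Hermite functions (see Szegő 1975, chaps. 5, 6, and 8; the uniform bound is Cramér's inequality).

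- We have $h_j''=-(2j+1-x^2)h_j$ and $|h_j|\le1$. The recurrences for $h_j'$ and $xh_j$ then give $|h_j^{(l)}|\le C_l(j+1)^{l/2}$ and $\int|xh_j|\,dx\le C\|(1+x^2)h_j\|_2\le C(j+1)$.
- The zeros of $h_j$ lie in $|x|<\sqrt{2j+1}$ and are more than $\pi/\sqrt{2j+1}$ apart. The largest one tends to infinity with $j$.
- We have $h_{2i+1}'(0)^2=\pi^{-1/2}(4i+2)\binom{2i}i4^{-i}\sim4\sqrt i/\pi$.
- By the Plancherel–Rotach formula, $j^{1/12}h_j(\sqrt{2j+1}+2^{-1/2}j^{-1/6}t)\to2^{1/4}\mathrm{Ai}(t)$ uniformly for bounded $t$, and $\mathrm{Ai}(0)>0$.

The third property gives $\chi_i'(0)^2\sim2\sqrt{2i}/\pi$, so that

$$
S_m:=\sum_{i=0}^m\chi_i'(0)^2\sim\frac{(8m)^{3/2}}{12\pi}. \tag{A.1}
$$

Because $\chi_i$ is odd and $|\chi_i'''|\le C(i+1)^{3/2}$, Taylor's formula yields

$$
\chi_i(x)=x\chi_i'(0)\big(1+O(m^{5/4}x^2)\big)\qquad\text{uniformly in }i\le m. \tag{A.2}
$$

For a finite measure $\mu$ on $(0,\infty)$, a real number $\lambda$, and odd $j$, we write

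$$
d_j=d_j(\mu,\lambda)=\int h_j\,d\mu-\lambda\int_0^\infty xh_j(x)\,dx .
$$

The proofs of Theorems 1–4 rest on three lemmas.

**Lemma 1.** Let $\mu\ne0$ be finite, let $Y$ be standard normal, and define $\bar\psi$ by (12) with $f=\phi$ and $s=s_0$. Let eff be the ratio (13), and put $\lambda_\mu=(\sqrt3/2)\int xw'(x)\,d\mu(x)$. There is an absolute constant $c_0>0$ such that, for all $\lambda$,

$$
(\lambda-\lambda_\mu)^2+\lambda_\mu^2\Big(\frac1{\operatorname{eff}}-1\Big)=c_0\sum_j\theta^jd_j(\mu,\lambda)^2 . \tag{A.3}
$$

*Proof of Lemma 1.* The first formula in (16) gives $\lambda_\mu=\sqrt3\,EY\bar\psi(Y)$. So the left side of (A.3) equals $3E(\bar\psi(Y)-\lambda Y/\sqrt3)^2$.

Let $\nu$ be the odd extension to $\mathbb R$ of $d\mu-\lambda x\,dx$. Since $\int_{\mathbb R}x\phi(y-s_0x)\,dx=y/\sqrt3$, we have

$$
\bar\psi(y)-\lambda y/\sqrt3=\int\phi(y-s_0x)\,d\nu(x).
$$

Furthermore,

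$$
E\phi(Y-s_0x)\phi(Y-s_0z)=\frac1{2\pi\sqrt3}\exp\Big(-\frac{x^2+z^2-xz}{\sqrt3}\Big).
$$

Mehler's formula states that

$$
\sum_{\text{all }j\ge0}\theta^jh_j(x)h_j(z)=\frac1{\sqrt{\pi(1-\theta^2)}}\exp\Big(-\frac{(1+\theta^2)(x^2+z^2)-4\theta xz}{2(1-\theta^2)}\Big).
$$

The two exponents agree, because $\theta^{-1}+\theta=4$ and $\theta^{-1}-\theta=2\sqrt3$. Now integrate with respect to $d\nu(x)\,d\nu(z)$. This may be done term by term, as $\int|h_j|\,d|\nu|=O(j+1)$. The even terms vanish, and $\int h_j\,d\nu=2d_j$ for odd $j$. ∎

**Lemma 2.** Let $R\to\infty$, and let the integer $L$ satisfy $L\sim R^2/2$. Let the finite measure $\mu$ and the number $\lambda\ge0$ depend on $R$. Suppose that

$$
\sum_{j\le L}d_j^2=O(R^{-\infty})\qquad\text{and}\qquad|d_j|\le CjR^3\ \text{ for all odd }j.
$$

Then for each fixed $A>0$,

$$
\int_{(0,A]}x\,d\mu=O(\lambda)+O(R^{-\infty}). \tag{A.4}
$$

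Also, for each even $C^\infty$ function $\omega$ with compact support in $(-1,1)$,

$$
\int w(x)\,\omega(x/R)\,d\mu=\lambda R^2\Big(\int_0^1\xi\,\omega(\xi)\,d\xi+o(1)\Big)+o(1). \tag{A.5}
$$

*Proof of Lemma 2.* Fix $a<1$. Let $F=F_R$ be odd and smooth, with support in $[-aR,aR]$, and suppose that $F$ and each of its derivatives are bounded uniformly in $R$. We claim that

$$
\int F\,d\mu-\lambda\int_0^\infty xF(x)\,dx=O(R^{-\infty}). \tag{A.6}
$$

Put $F_j=\int_{\mathbb R}Fh_j$. For $j>L$, $|x|\le aR$, and large $R$, we have $\sqrt{2j+1}-|x|\ge c\sqrt j$. By partial fractions, the function $1/(2j+1-x^2)$ and each of its derivatives are therefore $O(1/j)$ on $[-aR,aR]$. The differential equation of $h_j$ and two integrations by parts give

$$
\int Fh_j=-\int\Big(\frac{F}{2j+1-x^2}\Big)''h_j .
$$

Repeating this $i$ times, we obtain $|F_j|\le C_iRj^{-i}$ for every $i$ and all $j>L$.

The Hermite series of $F$ thus converges uniformly and in $L^1(|x|\,dx)$, so the left side of (A.6) equals $\sum_jF_jd_j$. The terms with $j>L$ contribute $O(R^{-\infty})$ by the bound just proved. The others contribute at most $\|F\|_2(\sum_{j\le L}d_j^2)^{1/2}=O(R^{-\infty})$. This proves (A.6).

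To obtain (A.4), let $F$ be $x$ times a fixed even nonnegative smooth function that has compact support and equals 1 on $[-A,A]$. To obtain (A.5), take $F(x)=w(x)\omega(x/R)$ and note that $w(R\xi)\to1$ for $\xi>0$. ∎

**Lemma 3.** Let $m\ge1$, $R=\sqrt{8m}$, and $0<\delta\le R^{-2}$.

(a) The function $K_m(\delta,\cdot)$ has exactly $m$ positive zeros. They depend continuously on $\delta$ and satisfy $x_1>1/R$ and $x_m^2<R^2+14$.

(b) If $F(x)=xP(x^2)e^{-x^2/2}$ for a polynomial $P$ of degree at most $2m$, then $\int F\,d\mu_{m,\delta}=\int_0^\infty xF(x)\,dx$.

(c) As $m\to\infty$, we have $\int x\,d\mu_{m,\delta}\le(1+o(1))R^3/3$ uniformly in $\delta$.

*Proof of Lemma 3.* Parts (a) and (b) describe the classical quadrature rule with one prescribed node (Freud 1971, chap. I). Write $\chi_i(x)=xP_i(x^2)e^{-x^2/4}$. The $P_i$ are the orthonormal polynomials of the measure $\sigma$ obtained from $x^2e^{-x^2/2}dx$ on $(0,\infty)$ by the map $v=x^2$. Put $v_0=\delta^2$.

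The smallest positive zero of $\chi_{m+1}$ exceeds $2\pi/\sqrt{R^2+14}>1/R>\delta$. Hence $v_0$ lies below all zeros of $P_{m+1}$. By the Christoffel–Darboux formula, $v_0$ and the zeros of $\sum_{i\le m}P_i(v_0)P_i(v)$ are together the solutions of

$$
P_{m+1}(v)/P_m(v)=P_{m+1}(v_0)/P_m(v_0).
$$

The right side is negative. The left side increases from $-\infty$ to $\infty$ on each of the $m+1$ intervals determined by the zeros of $P_m$. So each interval contains exactly one solution $v_l=x_l^2$, which is continuous in $\delta$ and lies to the left of the zero of $P_{m+1}$ in that interval. It follows that $x_1$ exceeds the smallest positive zero of $\chi_{m+1}$, and that $x_m$ lies between the largest zeros of $\chi_m$ and $\chi_{m+1}$. This proves (a). It also shows that $x_m\to\infty$ uniformly in $\delta$.

The polynomial $\prod_l(v-v_l)$ is a combination of $P_{m+1}$ and $P_m$, so it is orthogonal to all polynomials of degree below $m$. The interpolatory rule for $\sigma$ with nodes $v_0,\dots,v_m$ is therefore exact up to degree $2m$. Applying it to the products $P_iP_{i'}$, $i,i'\le m$, identifies its weights as

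$$
\Big(\sum_{i\le m}P_i(v_l)^2\Big)^{-1}=\frac{x_l^2e^{-x_l^2/2}}{K_m(x_l,x_l)} .
$$

This is (b).

For (c) we use the argument behind the Posse–Markov–Stieltjes inequalities. By Hermite interpolation, there is a polynomial $P$ of degree at most $2m$ such that $Q(v)=P(v)e^{-v/2}$ satisfies

$$
Q(v_l)=1,\quad Q'(v_l)=0\quad(l<m),\qquad Q(v_m)=0 .
$$

The derivative $Q'$ is $e^{-v/2}$ times a nonzero polynomial of degree at most $2m$. It vanishes at $v_0,\dots,v_{m-1}$ and at $m-1$ points between them. It also vanishes at a point beyond $v_m$, because $Q(v_m)=Q(\infty)=0$. So these are all of its zeros, and they are simple.

Since $Q$ decreases on $[v_{m-1},v_m]$, the points $v_0,\dots,v_{m-1}$ are its local maxima. Hence $Q\le1$ on $[0,v_m]$ and $Q\le0$ on $[v_m,\infty)$. Part (b) with $F(x)=xQ(x^2)$ now gives

$$
\sum_{l<m}\frac{x_l^2}{K_m(x_l,x_l)}=\int_0^\infty x^2Q(x^2)\,dx\le\frac{x_m^3}3\le(1+o(1))\frac{R^3}3 .
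$$

It remains to bound the term $l=m$. As $x_m^2/2<4m+7$, there is an $i\le m$ with $|x_m^2/2-(4i+3)|\le4$, and $i\to\infty$. Then $x_m/\sqrt2=\sqrt{4i+3}+O(i^{-1/2})$, so the Plancherel–Rotach formula gives

$$
K_m(x_m,x_m)\ge\chi_i(x_m)^2\ge c\,i^{-1/6}\ge cR^{-1/3}.
$$

The last term is therefore $O(R^{7/3})$. ∎

For $\mu=\mu_{m,\delta}$, $\lambda=1$, and large $m$, Lemma 3 implies that

$$
d_j=0\quad(j\le4m+1),\qquad|d_j|\le\sup|h_j'|\int x\,d\mu+Cj\le CjR^3\quad(\text{all odd }j). \tag{A.7}
$$

Thus Lemma 2 applies to these measures, with $L=4m+1$.

### Proof of Theorem 1

Let $m\to\infty$, with $\delta=\delta(m)\in(0,R^{-2}]$ arbitrary. Let $\nu_m$ be the image of $R^{-2}w\,d\mu_{m,\delta}$ under $x\mapsto\xi=x/R$. By (A.5), $\nu_m$ converges vaguely on $[0,1)$ to $\xi\,d\xi$. By Lemma 3(c), $\int\xi\,d\nu_m\le1/3+o(1)$. For $0<a<1$ it follows that

$$
\limsup\nu_m([a,\infty))\le\frac{1-a^3}{3a}.
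$$

Letting $a\uparrow1$, we see that $\nu_m$ converges weakly to the measure $\xi\,d\xi$ on $[0,1]$. In particular, $\int w\,d\mu_{m,\delta}\sim R^2/2$.

Let $\mu'$ be $\mu_{m,\delta}$ without its atom at $\delta$. By (A.4), that atom contributes $O(1)$ to $\int w\,d\mu_{m,\delta}$. By (A.4) and $x_1>1/R$, we have $\mu'((0,A])=O(R)$ for each fixed $A$. Beyond $A$ we have $w(A)\le w\le1$, and $w(A)\to1$ as $A\to\infty$. Hence the image of $R^{-2}\mu'$ under $x\mapsto x/R$ also converges weakly to $\xi\,d\xi$ on $[0,1]$.

By (A.1) and (A.2), the atom at $\delta$ has mass

$$
\frac{\delta}{K_m(\delta,\delta)}\sim\frac1{\delta S_m}\sim\frac{12\pi}{\delta R^3}.
$$

Therefore

$$
\frac{\int w\,d\mu_{m,\delta}}{\mu_{m,\delta}((0,\infty))}=\frac{1+o(1)}{1+24\pi/(\delta R^5)} . \tag{A.8}
$$

At $\delta=R^{-2}$ this ratio tends to 1. For a fixed large $m$ it is continuous in $\delta$. It tends to 0 as $\delta\downarrow0$, because the mass of the atom tends to infinity while the numerator stays bounded by Lemma 3(c). So for all large $m$ there is a smallest $\delta_m$ at which the ratio equals $\kappa$.

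Equation (A.8) now gives $\delta_mR^5\to24\pi\kappa/k$, and the total mass satisfies

$$
Z_m:=\mu_{m,\delta_m}((0,\infty))\sim R^2/(2\kappa). \tag{A.9}
$$

Dividing by $Z_m$ yields the other two assertions in (6). Condition (R) is clear, and the breakdown point follows from the result of CRH quoted after (3). ∎

### Proof of Theorem 2

Let $X$ have distribution $\mu_m$, and take $s=t/\delta_m$ with $t>0$ fixed. If $X=\delta_m$, then $sX=t$. Otherwise $sX>t/(R\delta_m)\to\infty$. Hence

$$
P(|D|\le sX)\to kP(|D|\le t)+\kappa .
$$

The limit is strictly increasing in $t$ and equals $\kappa/(1-\varepsilon)^2$ at $t=q$. By (7), it follows that $s_1\sim q/\delta_m$.

Next take $B=ts_1R$ in (8). By (6), $X/R$ converges in law to a variable that is 0 with probability $k$ and otherwise has density $2\xi$ on $(0,1)$. Also $s_1R\to\infty$, and both $U_1$ and $U_1-U_2$ have continuous distributions. So the left side of (8) tends to $\kappa\Lambda(t)$. This limit is strictly decreasing in $t$ and equals $\kappa-\varepsilon^2$ at $t=\ell$. We conclude that

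$$
B_\varepsilon(\rho_m)\sim\ell s_1R\sim\frac{k\,\ell\,q\,R^6}{24\pi\kappa}=C_k(\varepsilon)(4m)^3 .\qquad∎
$$

### Proof of Theorem 3

The ratio (13) does not change when $\mu$ is multiplied by a constant. Apply Lemma 1 to $\mu=\mu_{m,\delta_m}$ with $\lambda=1$. By (A.7), the right side of (A.3) is at most

$$
CR^6\sum_{j>4m+1}j^2\theta^j=O(m^5\theta^{4m}).
$$

Both terms on the left are nonnegative. Hence $\lambda_\mu\to1$, and then $1/\operatorname{eff}-1=O(m^5\theta^{4m})$. ∎

### Proof of the Corollary

Let $\hat\beta_{n,m}$ be the GS-estimator based on $\rho_m$, and let $\hat\beta_n^{LS}$ be the least squares slope. Both are asymptotically linear, and

$$
E\big(\bar\psi(Y)/E\bar\psi'(Y)-Y\big)^2=1/\operatorname{eff}(\rho_m)-1 .
$$

So for fixed $m$, the difference $\sqrt n(\hat\beta_{n,m}-\hat\beta_n^{LS})$ has a centered normal limit with covariance matrix $(1/\operatorname{eff}(\rho_m)-1)(E\mathbf u\mathbf u^t)^{-1}$. By Theorem 3,

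$$
\lim_{m\to\infty}\lim_{n\to\infty}E\min\big(1,\sqrt n\,\|\hat\beta_{n,m}-\hat\beta_n^{LS}\|\big)=0,
$$

and a diagonal argument provides $m_n$. The differences of the carriers are almost surely in general position, so Theorem 1 gives the breakdown point. ∎

### Proof of Theorem 4

Note that $\eta=\theta^N$. We first prove the upper bounds. For $m=\lceil N/4+\sqrt N\rceil$, Theorem 3 gives $1-\operatorname{eff}(\rho_m)=o(\eta)$, so $\rho_m\in\mathcal R_\eta$ for small $\eta$. Since $4m\sim N$, Theorem 2 gives $B_\varepsilon(\rho_m)\sim C_k(\varepsilon)N^3$. Next, (11) can be written as

$$
\gamma^{**}(\rho)^2=\frac{2\sqrt3}{\lambda_\mu}\int w(\sqrt2x)\,d\mu . \tag{A.10}
$$

For $\mu=\mu_m$ the integral tends to $\kappa$ by (6). The proof of Theorem 3 and (A.9) give $\lambda_{\mu_m}\sim1/Z_m\sim\kappa/(4m)$. Hence $\gamma^{**}(\rho_m)^2\sim2\sqrt3N$.

For the lower bounds, let $\eta\to0$ and choose any $\rho\in\mathcal R_\eta$ for each $\eta$, scaled so that (4) holds. From here on,

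$$
R=\sqrt{2N},\qquad L=[N-\sqrt N],\qquad\tau=R^{-3/2},\qquad\lambda=\lambda_\mu .
$$

As $\mu$ is a probability measure, $\lambda$ is bounded and $|d_j|\le Cj$. Lemma 1 gives $\sum_j\theta^jd_j^2\le C\theta^N$, and so

$$
\sum_{j\le L}d_j^2\le C\theta^{\sqrt N}=O(R^{-\infty}). \tag{A.11}
$$

Thus Lemma 2 applies.

*Step 1: the mass at distances of order $R$.* The measure $w\,d\mu$ has total mass $\kappa$. Taking functions $0\le\omega\le1$ that increase to 1 on $(-1,1)$ in (A.5), we obtain

$$
\limsup\lambda R^2\le2\kappa . \tag{A.12}
$$

Because $w(\sqrt2x)\ge w(x)$, it follows from (A.10) that $\gamma^{**}(\rho)^2\ge2\sqrt3\kappa/\lambda\ge(1-o(1))2\sqrt3N$. This completes the proof of (15).

Now let $0<a<1$, and let $\omega$ approximate the indicator of $[-a,a]$ from above. Then (A.5) and (A.12) give $\limsup\int_{(0,aR]}w\,d\mu\le\kappa a^2$. Since $w\le1$, we find that

$$
\liminf\mu((aR,\infty))\ge\kappa(1-a^2)\qquad(0<a<1). \tag{A.13}
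$$

*Step 2: the mass near the origin.* By (A.4) and (A.12), for each fixed $A$ we have

$$
\mu((\tau,A])\le\tau^{-1}O(R^{-2})\to0 .
$$

Moreover, (4) implies that $w(A)\mu((A,\infty))\le\kappa\le w(\tau)+\mu((\tau,\infty))$. As $A$ is arbitrary,

$$
\mu((\tau,\infty))\to\kappa,\qquad\mu((0,\tau])\to k . \tag{A.14}
$$

Let $M=[(L-1)/4]$, so that $8M\sim R^2$, and define

$$
g(x)=\frac1{S_M}\sum_{i=0}^M\chi_i'(0)\chi_i(x),\qquad F(x)=\frac{g(x)^2}x .
$$

The function $F$ is nonnegative on $(0,\infty)$, and orthonormality gives $\int_0^\infty xF(x)\,dx=1/S_M$. By (A.2), $F(x)=x(1+O(R^{-1/2}))$ uniformly on $(0,\tau]$.

Furthermore, $F$ is $e^{-x^2/2}$ times an odd polynomial of degree at most $4M+1\le L$. So it is a linear combination of the $h_j$ with odd $j\le L$. Its norm satisfies

$$
\|F\|_2\le\sup|g'|\,\|g\|_2=O(M^{1/4})\,O(M^{-3/4})=O(1).
$$

The Cauchy–Schwarz inequality and (A.11) therefore yield $\int F\,d\mu=\lambda/S_M+O(R^{-\infty})$. Using (A.1) and (A.12), we obtain

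$$
\int_{(0,\tau]}x\,d\mu\le(1+o(1))\frac{24\pi\kappa}{R^5}.
$$

Let $\bar x$ be the conditional mean of $X$ given $X\le\tau$. In view of (A.14),

$$
\bar x\le(1+o(1))\frac{24\pi\kappa}{kR^5}. \tag{A.15}
$$

*Step 3: the maxbias.* The function $z\mapsto P(|D|\le z)$ is concave on $[0,\infty)$. So (7) and Jensen's inequality give

$$
\frac\kappa{(1-\varepsilon)^2}\le\mu((\tau,\infty))+\mu((0,\tau])\,P(|D|\le s_1\bar x).
$$

By (A.14) and (9), this implies $\liminf s_1\bar x\ge q$. With (A.15) we get

$$
s_1\ge(1-o(1))\frac{kqR^5}{24\pi\kappa}. \tag{A.16}
$$

Fix $0<t<\ell$ and take $B=ts_1R$ in (8). Given $Y_1,Y_2,U_1,U_2$, the first event in (8) is

$$
X/R\ge\big|D/(s_1R)-t(U_1-U_2)\big|,
$$

and the right side converges to $t|U_1-U_2|$. By (A.13), the conditional probability of this event has lower limit at least $\kappa(1-t^2(U_1-U_2)^2)_+$. The second event is treated in the same way. By Fatou's lemma, the left side of (8) has lower limit at least

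$$
\kappa\Lambda(t)>\kappa\Lambda(\ell)=\kappa-\varepsilon^2 .
$$

As that side decreases in $B$, we have $B_\varepsilon(\rho)>ts_1R$ for all small $\eta$. Inserting (A.16) and letting $t\uparrow\ell$ gives

$$
B_\varepsilon(\rho)\ge(1-o(1))\frac{k\,\ell\,q\,R^6}{24\pi\kappa}=(1-o(1))\,C_k(\varepsilon)N^3 .
$$

The functions $\rho\in\mathcal R_\eta$ were arbitrary, so (14) follows. ∎

### Proof of Theorem 5

We do not impose (4) here. Let $\rho^{(t)}$ correspond to the measure

$$
\mu^{(t)}=\begin{cases}(1-a)\mu+a\Delta_t,&a=(3/4-k_0)/(1-k_0),&\text{if }k_0\le3/4,\\(1-a)\mu+a\Delta_{1/t},&a=1-3/(4k_0),&\text{if }k_0>3/4.\end{cases}
$$

In both cases $0\le a<1$, and (R) holds.

Let $D_f$ be the difference of two independent errors, and put $H(s)=\int P(|D_f|>sx)\,d\mu(x)$. The support of $|D_f|$ is an interval starting at 0. So $H$ is continuous, and it is strictly decreasing wherever it is positive. The population scale for $(\rho,k_0)$ is the unique root of $H(s)=k_0$.

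The corresponding function for $\mu^{(t)}$ converges pointwise to $a+(1-a)H$ in the first case and to $(1-a)H$ in the second. Either limit equals $3/4$ exactly where $H=k_0$. By monotonicity, the population scale for $(\rho^{(t)},3/4)$ converges to that for $(\rho,k_0)$.

Under (F), the functions $f$ and $f'$ are continuous and bounded, and they vanish at $\pm\infty$. So the contribution of the added atom to (12), and to its derivative, tends to zero. Consequently, the function (12) for $\mu^{(t)}$ and its derivative converge pointwise and boundedly to $(1-a)\bar\psi$ and $(1-a)\bar\psi'$. Dominated convergence completes the proof, since the factor $1-a$ cancels in $v$. ∎

### Proof of Theorem 6

In the variable $t=s_0x/\sqrt2$, the function $\bar\psi$ is a mixture of the $\psi_t$ with $0<t\le t_*=\Phi^{-1}(5/8)$. Put $a=2t_*/3<1$. By (16), the ratio $E\psi_t(Y)\psi_{t_*}(Y)/EY\psi_t(Y)$ is a positive constant times $e^{-t^2/6}\sinh(at)/t$. Its logarithmic derivative is

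$$
-\frac t3+a\coth(at)-\frac1t\le-\frac t3+\frac{a^2t}3<0 .
$$

So on $(0,t_*]$ the ratio has its unique minimum at $t_*$. Integrating over $t$ gives

$$
\frac{E\bar\psi(Y)\psi_{t_*}(Y)}{EY\bar\psi(Y)}\ge\frac{E\psi_{t_*}(Y)^2}{EY\psi_{t_*}(Y)},
$$

with strict inequality unless all the mass is at $t_*$. Applying the Cauchy–Schwarz inequality to the numerator on the left, we obtain

$$
\frac{(EY\bar\psi(Y))^2}{E\bar\psi(Y)^2}\le\frac{(EY\psi_{t_*}(Y))^2}{E\psi_{t_*}(Y)^2},
$$

again with strict inequality unless all the mass is at $t_*$. The right side is the efficiency of the LQD. ∎
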